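# A SHORT CONVERGENCE PROOF FOR THE GAUSS-NEWTON METHOD OF BURKE AND HAN

Claude

*Autonomous unpublished manuscript*

Let $g$ be a continuously differentiable map between real normed linear spaces, and let $K$ be a closed convex cone. Burke and Han proposed a damped Gauss-Newton method for minimizing $\rho(x):=\operatorname{dist}(g(x),-K)$. We give an elementary proof of their convergence theorem: the decrease predicted by the linearized problem tends to zero, provided that $g'$ is uniformly continuous and $g$ is uniformly $K$-regular on the closed convex hull of $\{x: 0<\rho(x)\le\rho(x_0)\}$. The proof makes one estimate, at a steplength where the Armijo test is an equality. It uses no nonsmooth calculus and dispenses with their assumption that $g'$ is bounded.

*Key words.* Generalized inequalities, Gauss-Newton, Armijo rule.

## 1. Introduction.

Given a map $g\colon X\to Y$ between real normed linear spaces and a closed convex cone $K\subset Y$, consider the generalized inequality

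$$g(x)\le_K 0,\qquad\text{that is,}\quad g(x)\in -K. \tag{1}$$

The linearizations of (1) may be inconsistent. Burke and Han [6] therefore choose search directions that minimize the linearized residual, and damp them by a rule of Armijo type [1]. Their main result [6, Theorem (6.1)] is that the predicted decrease in the residual tends to zero. Related methods for convex composite functions in finite dimensions are studied in [3, 5].

The proof in [6] applies Lebourg's mean value theorem between an iterate and the last trial point rejected by the line search. It then bounds a directional derivative at the mean value point and compares the linearization there with the one at the iterate. This requires Clarke's calculus and a bound on $g'$. It also leaves a step unexplained: uniform continuity of $g'$ is assumed only on the closed convex hull $S$ of $\{x:0<\rho(x)\le\rho(x_0)\}$, and the mean value point is not shown to lie in $S$.

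The simplest related arguments known to us are those of Burke and Engle [4, Theorem 4.1] and Ochs, Fadili and Brox [9, Proposition 20]; see also Malitsky and Ochs [7]. They combine convexity of the model with a bound on its error, and our Lemma (3.1) is their inequality. However, they apply it at the rejected point, and their hypotheses are made to cover that point. In [4] the derivative is Lipschitz on the level set enlarged by a ball containing all search directions. In [7, 9] a uniform error bound is assumed on the whole domain. These results, which are stated in finite dimensions, thus do not yield the theorem of [6].

We make no estimate at the rejected point. Between the accepted and the rejected steplength there is one at which the test is an equality. That equality places the corresponding point in $S$, and it also bounds the predicted decrease by a Taylor remainder. The theorem follows directly, with no generalized derivatives, no second linearization and no extraction of subsequences. Steplengths giving equality are familiar from existence proofs for Wolfe steps ([8, Lemma 3.1], [4, Lemma 5.1]), and the use of a modulus of continuity to analyze smooth line searches is classical [10, §14.2]. Our contribution is to combine these devices into a short proof that needs no uniformity outside $S$.

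The algorithm is recalled in §2. The one inequality that we need is proved in §3, and §4 recalls the regularity condition. In §5 we prove the convergence theorem and then deduce the other two convergence results of [6].

Throughout, $g$ is continuously Fréchet differentiable, and the notation is as follows.

— $\phi(y):=\operatorname{dist}(y,-K)$ and $\rho:=\phi\circ g$.

— $\rho^*(x):=\inf\{\phi(g(x)+g'(x)d): d\in X\}$, and $D(x)$ is the set of all $d$ attaining this infimum.

— $\Delta(x):=\rho^*(x)-\rho(x)$.

— $\partial\rho(x):=\{y^*\circ g'(x): y^*\in\partial\phi(g(x))\}$, where $\partial\phi$ is the convex subdifferential. This set appears only in (5.2) and (5.3).

## 2. The algorithm.

The method of [6] is the following.

*Step* (0). Fix $c,\gamma\in(0,1)$, $M\ge0$ and $x_0\in X$. Put $k=0$.

*Step* (1). Stop if $\Delta(x_k)=0$.

*Step* (2). Select $d_k\in D(x_k)$ with $\|d_k\|\le\operatorname{dist}(0,D(x_k))+M$.

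*Step* (3). Let $\lambda_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ that passes the test

$$\rho(x_k+td_k)-\rho(x_k)\le ct\,\Delta(x_k). \tag{2}$$

*Step* (4). Put $x_{k+1}:=x_k+\lambda_kd_k$, increase $k$ by one, and return to Step (1).

Since $\phi\ge0$ and $d=0$ is admissible in the definition of $\rho^*$, we always have

$$-\rho(x)\le\Delta(x)\le0. \tag{3}$$

In particular, the algorithm stops if it reaches a solution of (1).

## 3. The geometry.

Being the distance to a convex set, $\phi$ is convex and Lipschitz with constant one. The main proof uses the cone only through these two facts and the nonnegativity of $\phi$.

**(3.1) LEMMA.** *Let $x\in X$ and $d\in D(x)$, and put $r(t):=g(x+td)-g(x)-tg'(x)d$. Then*

$$\rho(x+td)-\rho(x)\le t\Delta(x)+\|r(t)\|\qquad(0\le t\le1).$$

PROOF. We have $g(x+td)=(1-t)g(x)+t\,[g(x)+g'(x)d]+r(t)$. Applying $\phi$ gives $\rho(x+td)\le(1-t)\rho(x)+t\rho^*(x)+\|r(t)\|$. ∎

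As $r(t)=o(t)$ and $c<1$, the lemma shows that (2) holds for all small $t>0$ when $\Delta(x_k)<0$. Hence Step (3) is finite, and

$$0<c\lambda_k|\Delta(x_k)|\le\rho(x_k)-\rho(x_{k+1}). \tag{4}$$

## 4. Regularity.

The following condition from [6] keeps the search directions bounded.

**(4.1) DEFINITION.** The map $g$ is *uniformly $K$-regular* on $S\subset X$ if $\operatorname{dist}(0,D(x))$ is bounded for $x\in S$, where $\operatorname{dist}(0,\emptyset)=+\infty$. It is *$K$-regular* at a point if it is uniformly $K$-regular on some neighborhood of that point.

At an iterate in such a set, $D(x_k)$ is nonempty, so Step (2) can be carried out when $M>0$. When $M=0$, the step calls for an element of least norm in the closed convex set $D(x_k)$. One exists if, for example, $X$ is reflexive. As in [6], the results below concern a sequence that the algorithm has generated, and for this no completeness of $X$ is needed.

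## 5. Convergence.

We use the mean value inequality: if $r\colon[0,t]\to Y$ is differentiable and $\|r'(s)\|\le C$ for all $s$, then $\|r(t)-r(0)\|\le Ct$. It holds in every normed space, as one sees by composing $r$ with a norming functional for $r(t)-r(0)$.

The hypotheses below carry their labels from [6, Theorem (6.1)]. Hypothesis (a) of that theorem, that $g'$ is bounded on an open set containing $S$, is not needed.

**(5.1) THEOREM.** *Let $g\colon X\to Y$ be a continuously Fréchet differentiable map between real normed linear spaces, and let $K\subset Y$ be a closed convex cone. Let $\{x_k\}$ be generated by the algorithm of §2, and put $S:=\operatorname{cl}\operatorname{co}\{x:0<\rho(x)\le\rho(x_0)\}$. Suppose that*

(b) *$g'$ is uniformly continuous on $S$, and*

(c) *$g$ is uniformly $K$-regular on $S$.*

*Then either the algorithm stops with $\Delta(x_k)=0$, or $\Delta(x_k)\to0$. Every iterate lies in $S$, except possibly a final one that solves* (1).

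PROOF. By (4), the values $\rho(x_k)$ decrease, so $x_k\in S$ unless $\rho(x_k)=0$. This proves the last assertion. By (c), there is an $R$ with $\|d_k\|\le R$ for all $k$. By (b),

$$\omega(s):=\sup\{\|g'(u)-g'(v)\|: u,v\in S,\ \|u-v\|\le s\}\to0\quad\text{as } s\downarrow0 .$$

Consider an iteration with $\lambda_k<1$, and write $x=x_k$ and $d=d_k$. The test (2) holds at $\lambda_k$ and fails at $\lambda_k/\gamma\le1$. By the intermediate value theorem, some $t\in[\lambda_k,\lambda_k/\gamma]$ satisfies

$$\rho(x+td)-\rho(x)=ct\,\Delta(x). \tag{5}$$

From (3) and (5) we get $0<(1-c)\rho(x)\le\rho(x+td)\le\rho(x_0)$. Thus the convex set $S$ contains $x+td$ as well as $x$, and so it contains the segment between them. For $0\le s\le t$, the derivative $r'(s)=[g'(x+sd)-g'(x)]d$ therefore has norm at most $R\,\omega(Rt)$. Now (5), Lemma (3.1) and the mean value inequality give

$$(1-c)|\Delta(x_k)|\le\|r(t)\|/t\le R\,\omega(R\lambda_k/\gamma). \tag{6}$$

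Fix $\tau\in(0,1]$. Using (4) when $\lambda_k\ge\tau$ and (6) when $\lambda_k<\tau$, we obtain at every iteration

$$|\Delta(x_k)|\le\max\left\{\frac{\rho(x_k)-\rho(x_{k+1})}{c\tau},\ \frac{R\,\omega(R\tau/\gamma)}{1-c}\right\}. \tag{7}$$

If the algorithm does not stop, then $\rho(x_k)$ converges, so the first term tends to zero as $k\to\infty$. The second is independent of $k$ and tends to zero with $\tau$. Hence $\Delta(x_k)\to0$. ∎

In [6] the inclusion $\{x_k\}\subset S$ is stated without exception. It holds for every infinite sequence, but the exception for a final iterate is necessary, even under hypothesis (a).

EXAMPLE. Let $X=Y=\mathbf R$, $K=\mathbf R_+$, $g(x)=1-e^{-x}$, $x_0=1$ and $M=0$. Then $S=[0,1]$ and $D(x)=(-\infty,1-e^x]$, so (a), (b) and (c) hold. The direction $d_0=1-e$ gives $\rho(x_0+d_0)=0$, and the unit step is accepted. Thus $x_1=2-e$ solves (1) and lies outside $S$.

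The other two convergence results of [6] are short consequences. The first is [6, Theorem (6.2)], for whose proof Burke and Han refer to the thesis [2]. We have not consulted the thesis and claim no novelty for the argument below.

**(5.2) THEOREM.** *In addition to the hypotheses of Theorem* (5.1), *suppose that $Y$ is a Hilbert space and that $g'$ is bounded on $S$. If $\{x_k\}$ is infinite, then $\rho(x_k)\to0$ or $\operatorname{dist}(0,\partial\rho(x_k))\to0$.*

PROOF. Let $B>0$ bound $\|g'\|$ on $S$. Write $x=x_k$, let $q$ be the projection of $g(x)$ onto $-K$, and let $u$ be the unit vector $(g(x)-q)/\rho(x)$. For $z\in-K$ we have $\langle u,z-q\rangle\le0$, and so, for every $y\in Y$,

$$\|y-z\|\ge\langle u,y-q\rangle=\rho(x)+\langle u,y-g(x)\rangle .$$

Hence $u\in\partial\phi(g(x))$, and the functional $\xi(d):=\langle u,g'(x)d\rangle$ belongs to $\partial\rho(x)$. For every $d\in X$,

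$$\rho^*(x)^2\le\|g(x)+g'(x)d-q\|^2\le\rho(x)^2+2\rho(x)\xi(d)+B^2\|d\|^2 .$$

Taking the infimum over $d$ gives

$$\rho(x)^2\|\xi\|^2/B^2\le\rho(x)^2-\rho^*(x)^2\le2\rho(x)|\Delta(x)|.$$

Thus $\operatorname{dist}(0,\partial\rho(x_k))^2\le2B^2|\Delta(x_k)|/\rho(x_k)$. By Theorem (5.1), the right side tends to zero if the decreasing sequence $\rho(x_k)$ has a positive limit. ∎

The second is [6, Corollary (6.3)], in which neither (b) nor (c) is assumed.

**(5.3) COROLLARY.** *Let $g\colon\mathbf R^n\to\mathbf R^m$ be continuously differentiable, and let $K\subset\mathbf R^m$ be a closed convex cone. Suppose that the algorithm generates a bounded infinite sequence $\{x_k\}$, and that $g$ is $K$-regular at each of its cluster points. Then $\Delta(x_k)\to0$, and $0\in\partial\rho(\bar x)$ for every cluster point $\bar x$.*

PROOF. The directions are bounded, since otherwise $\|d_k\|\to\infty$ along a subsequence on which $x_k$ converges, contrary to $K$-regularity at the limit. Hence some closed ball contains all the segments $[x_k,x_k+d_k]$, and $g'$ is uniformly continuous on this ball. With $\omega$ taken over the ball in place of $S$, the proof of (7) applies and gives $\Delta(x_k)\to0$.

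For each $d$ we have $\phi(g(x_k)+g'(x_k)d)\ge\rho(x_k)+\Delta(x_k)$. Passing to a cluster point $\bar x$, we find that $d=0$ minimizes $d\mapsto\phi(g(\bar x)+g'(\bar x)d)$. For a finite convex function $h$ on $\mathbf R^m$ and a matrix $A$, one has $\partial(h\circ A)(0)=A^T\partial h(0)$ [11, Theorem 23.9]. Taking $h=\phi(g(\bar x)+\cdot\,)$ and $A=g'(\bar x)$ yields $0\in\partial\rho(\bar x)$. ∎
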